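# A Four-Visit Threshold for Varying Coefficient Models with Functional Random Effects and Latent Sampling Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sparse varying coefficient model in which each of $n$ individuals has a functional random effect and is observed a fixed number $m$ of times. Given a latent state, which determines the random effect, an individual's sampling times and covariates are i.i.d. The conditional time density is bounded above and below, and the covariates are bounded and conditionally nondegenerate. The errors are Gaussian, the random effects have Sobolev smoothness at least two, and a fixed number of the polynomially many coefficients are nonzero, with smoothness $\alpha\ge2$.

Up to logarithmic factors, the minimax integrated squared error is $n^{-2\alpha/(3\alpha+1)}$ for $m=2$ and $m=3$. This is the rate of the differencing estimator of Law and Ritov. For every fixed $m\ge4$, it is the polynomially smaller $n^{-4\alpha/(6\alpha+1)}$. On Hölder classes, the minimax squared error at a point stays at $n^{-2\alpha/(3\alpha+1)}$ for every fixed $m\ge2$.

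## 1 Introduction

We study the longitudinal model
$$y_{i,j}=z_{i,j}^\top\gamma(t_{i,j})+\xi_i(t_{i,j})+\epsilon_{i,j},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}$$
At visit $j$ of individual $i$, we record a time $t_{i,j}\in[0,1)$, a covariate vector $z_{i,j}\in\mathbb R^q$ and a response $y_{i,j}$. The target is the coefficient $\gamma(\cdot)$, which has at most $s$ nonzero coordinates, each of smoothness $\alpha$. The random effect $\xi_i(\cdot)$ is an unobserved smooth curve that may depend on the covariates, and $\epsilon_{i,j}$ is noise. Two special cases indicate the range of possible rates.

1. If $\xi_i\equiv0$, then (1) is the sparse varying coefficient model of Klopp and Pensky (2015). For fixed $s$, the benchmark for squared error is $n^{-2\alpha/(2\alpha+1)}$.
2. If $m=2$, $\gamma$ is constant and $\xi_i$ is linear, then (1) is a correlated random coefficient panel of the kind studied by Graham and Powell (2012). Their method uses the units with a nearly singular design, here those with two nearly equal times. The benchmark becomes $n^{-2/3}$.

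Law and Ritov (2021) remove $\xi_i$ by differencing observations less than $h$ apart. For bounded $m$, there are of order $nh$ such pairs. With $K$ basis functions and fixed $s$, the bounds in their Section 2 have the form
$$\frac{K}{nh}+K^{-2\alpha}+h^2, \tag{2}$$
apart from logarithms. The smallest value of (2) is of order $n^{-2\alpha/(3\alpha+1)}$. They give no lower bound in this regime, and we ask how far the rate can be improved.

Differencing remains valid when the sampling times are informative. A standard description of informative sampling is that visits and outcomes share a latent variable; see Liang, Lu and Ying (2009) and the review of Pullenayegum and Lim (2016). We use a nonparametric version. Each individual has a latent state, and given that state the pairs $(t_{i,j},z_{i,j})$ are i.i.d. No smoothness is imposed on their conditional law. Under the assumptions of Section 2.1, with $m$ and $s$ fixed, $\alpha\ge2$ and $q$ polynomial in $n$, we obtain the following minimax squared errors, up to powers of $\log n$.

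| | $m=2,3$ | $m\ge4$ |
|---|---|---|
| Integrated (Sobolev or Hölder class) | $n^{-2\alpha/(3\alpha+1)}$ | $n^{-4\alpha/(6\alpha+1)}$ |
| Pointwise or uniform (Hölder class) | $n^{-2\alpha/(3\alpha+1)}$ | $n^{-2\alpha/(3\alpha+1)}$ |

The fourth visit matters for the following reason. The bias of differencing lies in an ellipsoid whose squared semi-axes sum to $O(h^2)$, so it can be of order $h$ in only a few directions. The ellipsoid is determined by the joint law of *two* close pairs from the same individual. With four visits it can be learned from the times and covariates, and a wider bandwidth can then be used in most directions.

This differs from mean function estimation with exogenous random times, where all bounded values of $m$ give the same rate (Cai and Yuan, 2011). For finite-dimensional panel parameters, Chen, Jin and Ren (2026) improve on the rate of Graham and Powell by assuming smooth conditional expectations, which we do not. The idea that confounding concentrates in leading spectral directions appears, for a different model, in Ćevid, Bühlmann and Meinshausen (2020).

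The closest work technically concerns variance estimation from close pairs under a rough design density (Aronow and Lopatto, 2026; Dobriban, Mukherjee, Robins and Wang, 2026). The lower bound of Aronow and Lopatto truncates an interpolation formula, bounds the cost of writing it as a sum of products, and absorbs the signed terms into a prior on the design density. Our Lemmas S6 and S7 are versions of that scheme. Their target is a scalar, whereas we need exponentially many alternatives with one common design law. That requirement, treated in Lemma S5, produces the threshold.

Our contributions are:

(i) an estimator that improves polynomially on (2) when $m\ge4$;

(ii) a lower bound showing that no larger fixed $m$, and no additional smoothness of $\xi_i$, improves its exponent;

(iii) a lower bound showing that the exponent of (2) is optimal when $m\le3$;

(iv) a lower bound showing that the improvement is unavailable at a point and for confidence bands.

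### 1.1 Organization of the Paper

Section 2 states the assumptions and recovers the rate of Law and Ritov under them. Section 3 constructs the faster estimator. Section 4 gives lower bounds for integrated loss, and Section 5 treats pointwise loss and confidence bands. All proofs are in the Supplement, which follows the references.

### 1.2 Notation and Definitions

We identify $[0,1)$ with the circle $\mathbb T$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. For a vector-valued function, $\|g\|_2^2=\int|g|^2$ and $\|g\|_\infty=\sup|g|$.

The trigonometric basis is $\phi_1=1$, $\phi_{2k}(t)=\sqrt2\cos(2\pi kt)$ and $\phi_{2k+1}(t)=\sqrt2\sin(2\pi kt)$. The periodic Sobolev ball is
$$\mathcal W(a,R)=\Big\{\sum_kg_k\phi_k:\ \sum_kk^{2a}g_k^2\le R^2\Big\}.$$
The periodic Hölder ball $\mathcal H(a,R)$ consists of the functions whose derivatives of orders $0,\dots,\lceil a\rceil-1$ are bounded by $R$, the last being Hölder with exponent $a-\lceil a\rceil+1$ and constant $R$.

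The parameters $m\ge2$, $s\ge1$, $\alpha\ge2$, $r\ge2$, $R>0$ and $M>1$ are fixed. Positive constants $c,C$, and the meaning of "large $n$", depend only on them. The dimension $q\ge s$ may grow with $n$, and we put
$$N=n/\log(nq).$$
We drop the index $i$ when discussing a generic individual.

## 2 Estimation with One Close Pair

Divide $[0,1)$ into $K$ equal cells. Let $\psi(t)$ be the vector of Legendre polynomials of degree less than $\lceil\alpha\rceil$ on these cells, scaled to be orthonormal in $L^2(\mathbb T)$. Then $|\psi(t)|^2\le CK$.

Fix a set $S$ of $\min(2s,q)$ coordinates, and let $D=|S|\lceil\alpha\rceil K$. A vector $v\in\mathbb R^D$ represents a piecewise polynomial $g_v:\mathbb T\to\mathbb R^q$ that vanishes outside the coordinates $S$, with $\|g_v\|_2=|v|$. From visits 1 and 2, form
$$Y=y_1-y_2,\qquad X=z_{1,S}\otimes\psi(t_1)-z_{2,S}\otimes\psi(t_2),$$
$$W_h=h^{-1}\mathbf 1\{|t_1-t_2|<h,\ t_1\text{ and }t_2\text{ lie in the same cell}\}.$$
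Thus $v^\top X=z_1^\top g_v(t_1)-z_2^\top g_v(t_2)$. Visits recorded in chronological order should first be relabeled at random.

Split the individuals into two halves, with sample averages $\mathbb P_1$ and $\mathbb P_2$. The differencing estimator with bandwidth $h$ is
$$\hat\theta_h=\hat A_h^{-1}\,\mathbb P_2[W_hXY],\qquad \hat A_h=\mathbb P_2[W_hXX^\top]. \tag{3}$$
Inverses of singular matrices are read as pseudoinverses. We write $A_h=\mathbb E[W_hXX^\top]$.

The support of $\gamma$ is unknown, so we combine estimates $\hat\gamma_S$ computed for all $S$. Let $\Gamma$ be the parameter set in (A6) below. We take $\hat\gamma$ to be a function $g$ attaining
$$\min_{|S_0|=s}\ \ \min_{g\in\Gamma:\ \operatorname{supp}g\subseteq S_0}\ \ \max_{S\supseteq S_0}\|\hat\gamma_S-g\|_2, \tag{4}$$
where $\operatorname{supp}g$ is the set of nonzero coordinates. This search serves to establish rates and is not meant to replace the lasso in practice.

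### 2.1 Assumptions

**(A1)** The individuals are i.i.d. Each has a latent variable $U_i$ that determines $\xi_i$. Given $U_i$, the pairs $(t_{i,j},z_{i,j})$, $j=1,\dots,m$, are i.i.d.

**(A2)** Given $U_i$, the time $t_{i,j}$ has a density $f_i$ with $M^{-1}\le f_i\le M$.

**(A3)** The entries of $z_{i,j}$ lie in $[-1,1]$, and $\operatorname{Var}(z_{i,j}\mid t_{i,j},U_i)\succeq M^{-1}I_q$.

**(A4)** The errors are i.i.d. $N(0,1)$ and independent of the latent variables, times and covariates.

**(A5)** The random effect has mean zero, and $\xi_i\in\mathcal W(r,R)$ almost surely.

**(A6)** The coefficient lies in the set $\Gamma$ of functions with at most $s$ nonzero coordinates, each in $\mathcal F$. Here $\mathcal F$ is either $\mathcal W(\alpha,R)$ or $\mathcal H(\alpha,R)$.

We write $\mathcal P$ for the set of laws satisfying (A1)–(A6).

**Remark 1.** Taking $r=\alpha$ and $\mathcal F=\mathcal W(\alpha,R)$ gives the equal smoothness setting of Law and Ritov. Assumption (A3) plays the role of their design conditions: it ensures that differencing two close visits does not remove the covariate too. Their random times come from one common density, while (A2) allows the density to depend on the individual. On the other hand, they do not assume the conditional independence in (A1). Proposition 3 covers i.i.d. uniform times without it.

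**Example 1.** Let $U_i=(\xi_i,u_i,w_i)$, where $u_i$ and $w_i$ are uniformly bounded measurable curves with any dependence on $\xi_i$. Let $f_i$ be proportional to $e^{u_i}$, and let a treatment $z_{i,j}\in\{-1,1\}$ have log odds $w_i(t_{i,j})$. Then (A1)–(A3) hold for some $M$. In this example, a patient's unobserved condition affects the outcome, the timing of visits and the treatment.

### 2.2 Main Results

The first part of the next result is the rate of Law and Ritov, proved under our assumptions.

**Proposition 1.** Assume (A1)–(A6). Let $K=\lceil N^{1/(3\alpha+1)}\rceil$, $h=(K/N)^{1/3}$ and $\hat\gamma_S=g_{\hat\theta_h}$.

1. The estimator (4) satisfies $\mathbb E\|\hat\gamma-\gamma\|_2^2\le CN^{-2\alpha/(3\alpha+1)}$.
2. If $\mathcal F=\mathcal H(\alpha,R)$ and the norm in (4) is replaced by $\|\cdot\|_\infty$, then $\mathbb E\|\hat\gamma-\gamma\|_\infty^2\le CN^{-2\alpha/(3\alpha+1)}$.

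## 3 Estimation with Two Close Pairs

In this section, $m\ge4$. To first order, the random effects bias (3) by $A_h^{-1}B_h$, where
$$B_h=\mathbb E\big[W_hX\{\xi(t_1)-\xi(t_2)\}\big].$$
We estimate the directions in which this vector can be large. Define $X'$ and $W_h'$ from visits 3 and 4 in the same way as $X$ and $W_h$. Put
$$\Lambda_h=h^{-2}\sum_{k\ge1}k^{-4}\{\phi_k(t_1)-\phi_k(t_2)\}\{\phi_k(t_3)-\phi_k(t_4)\},$$
$$T_h=\mathbb E\big[W_hW_h'\Lambda_hXX'^\top\big].$$
The matrix $T_h$ involves only times and covariates. Let $\tilde T_h$ be the symmetric part of $\mathbb P_1[W_hW_h'\Lambda_hXX'^\top]$, and set
$$\tilde A_h=\mathbb P_1[W_hXX^\top],\qquad \tilde\Omega_h=\tilde A_h^{-1}\tilde T_h\tilde A_h^{-1}.$$

Choose
$$K=\lceil N^{2/(6\alpha+1)}\rceil,\qquad J=\lceil\log_2D\rceil,\qquad h_j=(4^j/N)^{1/3}\quad(0\le j\le J).$$
For $0\le j<J$, let $E_j$ be spanned by eigenvectors for the $2^j$ largest eigenvalues of $\tilde\Omega_{h_{j+1}}$. Let $E_J=\mathbb R^D$. Let $P_j$ project orthogonally onto the complement of $E_0+\dots+E_{j-1}$ in $E_0+\dots+E_j$. These projections are mutually orthogonal, they sum to the identity, and $P_j$ has rank at most $2^j$. Our estimate on $S$ is
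$$\hat\gamma_S=g_{\hat\theta},\qquad\hat\theta=\sum_{j=0}^JP_j\hat\theta_{h_j}. \tag{5}$$

### 3.1 Main Results

We first describe the ellipsoid that contains the bias.

**Proposition 2.** Assume (A1)–(A3) and (A5), with $m\ge4$ and $h\le1/K$. Then $T_h$ is symmetric and positive semidefinite, and
$$\operatorname{tr}T_h\le C,\qquad (v^\top B_h)^2\le R^2h^2\,v^\top T_hv\quad\text{for all }v\in\mathbb R^D.$$

The trace bound does not grow with $K$ or $1/h$. Outside $d$ suitable directions, the squared bias is therefore $O(h^2/d)$. In effect, (5) replaces (2) by $K/(nh)+K^{-2\alpha}+h^2/K$.

**Theorem 1.** Assume (A1)–(A6) and $m\ge4$. For $n\ge2$, the estimator defined by (4) and (5) satisfies
$$\mathbb E\|\hat\gamma-\gamma\|_2^2\le C\log(n)\Big(\frac{\log(nq)}n\Big)^{4\alpha/(6\alpha+1)}.$$

**Remark 2.** The estimator never uses the responses at visits 3 and 4. It is enough to know when those visits occurred and what the covariates were.

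## 4 Lower Bounds

Define the minimax integrated risk by
$$\mathcal R_n=\inf_{\hat\gamma}\sup_{\mathcal P}\mathbb E\|\hat\gamma-\gamma\|_2^2 .$$
We perturb $\gamma$ by $K$ bumps with unknown signs. We arrange for the conditional mean of $\xi_i$ to cancel the perturbation at the observed times, except when those times are unusually close. The difficulty is to do this within (A1) without revealing the signs through the law of the times and covariates. For $m\le3$, hiding all $K$ signs is essentially no harder than hiding one. For general $m$, it costs a factor $\sqrt K$.

### 4.1 Main Results

**Theorem 2.** For the model (A1)–(A6), the following hold for all large $n$ and all $q\ge s$.

1. If $m\in\{2,3\}$, then $\mathcal R_n\ge c\,n^{-2\alpha/(3\alpha+1)}(\log n)^{-4m}$.
2. For every fixed $m\ge2$, $\mathcal R_n\ge c\,n^{-4\alpha/(6\alpha+1)}(\log n)^{-4m}$.

Each bound holds over a subfamily of $\mathcal P$ in which $\xi_i$ is a trigonometric polynomial of degree at most $m-1$ and is independent of $(t_{i,1},\dots,t_{i,m})$. All members of the subfamily share the law of $\xi_i$ and the joint law of the times and covariates.

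Combining Theorem 2 with Proposition 1 and Theorem 1 gives the threshold.

**Corollary 1.** For the model (A1)–(A6) with $\log q=O(\log n)$,
$$\lim_{n\to\infty}\frac{-\log\mathcal R_n}{\log n}=\begin{cases}2\alpha/(3\alpha+1),&m=2,3,\\[2pt]4\alpha/(6\alpha+1),&m\ge4.\end{cases}$$

For example, when $\alpha=2$, the exponent is $4/7$ with two or three visits and $8/13$ with four or more. The lower bounds hold for every $M>1$, so any fixed allowance for nonuniform individual sampling densities is enough to produce them.

The next result shows that the improvement in Theorem 1 needs the conditional independence in (A1). If the dependence of $\xi_i$ on the design is unrestricted, the exponent of Law and Ritov is optimal for every fixed $m$.

**Proposition 3.** Let the times be i.i.d. uniform, and let the covariate entries be i.i.d. uniform signs, independent of the times. Allow $\xi_i$ to be any function of individual $i$'s times and covariates, subject to (A4)–(A6). For every fixed $m\ge2$ and all large $n$, the minimax integrated risk is at least $c\,n^{-2\alpha/(3\alpha+1)}(\log n)^{-4m}$.

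**Remark 3.** We have not optimized the logarithms, and we do not treat growing $m$ or $s$. The lower bounds make no claim about the submodel of (A1)–(A6) in which all individuals have the same density $f_i$.

## 5 Confidence Bands

Section 5 of Law and Ritov (2021) proposes confidence bands for a single coordinate $\gamma_1(\cdot)$. Since the fourth visit reduces the integrated risk, one might expect it to narrow such bands polynomially. It does not.

### 5.1 Main Results

**Theorem 3.** Consider the model (A1)–(A6) with any fixed $m\ge2$, and let $t_0\in\mathbb T$. The following hold for all large $n$.

1. The minimax pointwise risk satisfies
$$\inf_{\hat\gamma}\sup_{\mathcal P}\mathbb E\{\hat\gamma_1(t_0)-\gamma_1(t_0)\}^2\ge c\,n^{-2\alpha/(3\alpha+1)}(\log n)^{-4m}.$$
2. If an interval covers $\gamma_1(t_0)$ with probability at least $3/4$ under every law in $\mathcal P$, then its expected length is at least $c\,n^{-\alpha/(3\alpha+1)}(\log n)^{-2m}$ under some law in $\mathcal P$.

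**Remark 4.** Let $\mathcal F=\mathcal H(\alpha,R)$ and $\log q=O(\log n)$. Proposition 1 and Markov's inequality match both bounds up to logarithms, simultaneously over $t_0$. In ordinary regression on a Hölder class, the integrated and pointwise minimax exponents coincide (Tsybakov, 2009). Here they coincide exactly when $m\le3$.

---

# Supplement

## S1 Technical Lemmata

The set $\Gamma$ is bounded in the uniform norm, so the upper bounds are trivial for bounded $N$. In proving them we assume that $N$ is large.

Fix $S\supseteq\operatorname{supp}\gamma$. Let $g_\theta$ be the $L^2$ projection of $\gamma$ on the piecewise polynomials, and let $\bar\gamma=\gamma-g_\theta$. Then
$$\|\bar\gamma\|_\infty\le C,\qquad\|\bar\gamma\|_2\le CK^{-\alpha}.$$
The first bound holds because the projection is bounded in the uniform norm. On the Hölder class, Taylor's theorem gives the stronger bound $\|\bar\gamma\|_\infty\le CK^{-\alpha}$. On the Sobolev class, the Fourier tail beyond $K$ has $L^2$ norm $O(K^{-\alpha})$. The remaining part has a derivative of order $\lceil\alpha\rceil$ with $L^2$ norm $O(K^{\lceil\alpha\rceil-\alpha})$, and Taylor's theorem applies to it on each cell.

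Define
$$a_h=\mathbb E\big[W_hX\{z_1^\top\bar\gamma(t_1)-z_2^\top\bar\gamma(t_2)\}\big],\qquad\zeta_h=(\mathbb P_2-\mathbb E)\big[W_hX(Y-X^\top\theta)\big].$$
When $\hat A_h$ is invertible,
$$\hat\theta_h-\theta=\hat A_h^{-1}(B_h+a_h+\zeta_h). \tag{S1}$$

**Lemma S1** (matrix Bernstein inequality; a consequence of Tropp, 2015, Theorem 6.1.1). Let $\bar Z$ be the average of $n$ independent copies of a $d_1\times d_2$ random matrix $Z$. Suppose that $\|Z\|\le b$, $\|\mathbb EZZ^\top\|\le V$ and $\|\mathbb EZ^\top Z\|\le V$. For $x>0$, with probability at least $1-(d_1+d_2)e^{-x}$,
$$\|\bar Z-\mathbb EZ\|\le C\big(\sqrt{Vx/n}+bx/n\big).$$

**Lemma S2.** If $h\le1/K$, then $cI\preceq A_h\preceq CI$, $|B_h|\le Ch$ and $|a_h|\le CK^{-\alpha}$.

*Proof.* The integral of $W_h$ over either time lies in $[1,2]$. By (A1) and (A2), for $F\ge0$ and $j=1,2$,
$$M^{-2}\int F\le\mathbb E[W_hF(t_j)\mid U]\le2M^2\int F. \tag{S2}$$
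By (A1) and (A3),
$$|v^\top X|\le C\{|g_v(t_1)|+|g_v(t_2)|\},\qquad\mathbb E[(v^\top X)^2\mid U,t_1,t_2]\ge M^{-1}|g_v(t_1)|^2. \tag{S3}$$
These give the bounds on $A_h$.

Since $\|\phi_k'\|_\infty\le\sqrt2\pi k$ and $r\ge2$, the Cauchy–Schwarz inequality gives $\|\xi'\|_\infty\le C$. Hence $|\xi(t_1)-\xi(t_2)|\le Ch$ whenever $W_h\neq0$. For any scalar variable $e$,
$$|v^\top\mathbb E[W_hXe]|^2\le v^\top A_hv\;\mathbb E[W_he^2].$$
Together with (S2), this bounds $B_h$ and $a_h$. ∎

**Lemma S3.** Let $K\le N^{1/5}$ and $N^{-1/3}\le h\le1/K$. Let $P$ be an orthogonal projection determined by the first half of the sample, of rank at most $d$, where $d\ge1$. With probability at least $1-(nq)^{-2s-3}$:

(a) $\|\hat A_h-A_h\|^2+\|\tilde A_h-A_h\|^2\le CK/(Nh)$;

(b) $|PA_h^{-1}\zeta_h|^2\le Cd/(Nh)$;

(c) if $m\ge4$, then $\|\tilde T_h-T_h\|^2\le CK/(Nh^2)$.

*Proof.* We apply Lemma S1 with $x$ a large multiple of $\log(nq)$. The hypotheses give $K/(Nh)\le K/(Nh^2)\le N^{-2/15}$, so the square root term dominates in each application.

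For (a), take $Z=W_hXX^\top$. Then $\|Z\|\le CK/h$ and $\mathbb EZ^2\preceq C(K/h)A_h$.

For (c), take $Z=W_hW_h'\Lambda_hXX'^\top$. When $W_hW_h'\ne0$, we have $|\Lambda_h|\le C\sum k^{-2}\le C$. Thus $\|Z\|\le CK/h^2$. Conditional independence and (S2) give
$$\mathbb EZZ^\top\preceq CKh^{-2}\,\mathbb E[W_hW_h'XX^\top]\preceq CKh^{-2}A_h.$$
Exchanging the two pairs gives the same bound for $\mathbb EZ^\top Z$. It also shows that $T_h$ is symmetric, so symmetrizing the estimate does not increase the error.

For (b), condition on the first half. Write $Y-X^\top\theta=e+\epsilon_1-\epsilon_2$, where $|e|\le C$. The vector $Z=W_he\,PA_h^{-1}X$ satisfies
$$|Z|\le C\sqrt K/h,\qquad\mathbb E|Z|^2\le Ch^{-1}\operatorname{tr}(PA_h^{-1}P)\le Cd/h,$$
so Lemma S1 handles the contribution of $e$.

Given also the times and covariates, the contribution of the errors is centered Gaussian, with covariance at most $C(nh)^{-1}PA_h^{-1}\hat A_hA_h^{-1}P$. On event (a), this matrix has norm at most $C/(nh)$, and its rank is at most $d$. A Gaussian tail bound for each principal coordinate completes the proof. ∎

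On event (a), the matrices $\hat A_h$ and $\tilde A_h$ are invertible. Their inverses are bounded and lie within $C\sqrt{K/(Nh)}$ of $A_h^{-1}$.

We apply Lemma S3 to at most $q^{2s}$ sets $S$, and to at most $n$ choices of $(h,P)$ for each. All the bounds used below therefore hold simultaneously with probability at least $1-1/n$.

**Lemma S4.** Suppose that, with probability at least $1-1/n$, we have $\|\hat\gamma_S-\gamma\|_2\le\Delta$ for all $S\supseteq\operatorname{supp}\gamma$. Then (4) satisfies $\mathbb E\|\hat\gamma-\gamma\|_2^2\le4\Delta^2+C/n$. The same holds with the uniform norm throughout.

*Proof.* On the stated event, the choice $g=\gamma$ shows that the value of (4) is at most $\Delta$. Some $S$ contains both the selected $S_0$ and $\operatorname{supp}\gamma$. Its estimate $\hat\gamma_S$ is within $\Delta$ of both $\hat\gamma$ and $\gamma$. Off the event, use the boundedness of $\Gamma$. ∎

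## S2 Proofs for Section 2

*Proof of Proposition 1.* Since $K\le2N^{1/7}$, the conditions of Lemma S3 hold. Apply it with $P=I$. By (S1) and Lemma S2,
$$\|\hat\gamma_S-\gamma\|_2^2\le C\{h^2+K^{-2\alpha}+K/(Nh)\}\le CN^{-2\alpha/(3\alpha+1)}.$$
Lemma S4 gives the first claim.

For the second claim, note that $A_h$ and $\hat A_h$ are block diagonal, with one block of bounded size for each cell. Let $P$ project on one block. For a unit vector $v$ in its range, (S2) and (S3) give
$$\mathbb E[W_h|v^\top X|]\le C\int|g_v|\le CK^{-1/2}.$$
Hence $|P(B_h+a_h)|\le CK^{-1/2}(h+K^{-\alpha})$ on the Hölder class. Since $P$ commutes with $A_h$, Lemma S3(b) gives $|P\zeta_h|\le C(Nh)^{-1/2}$. Using (S1) and $|\psi|\le C\sqrt K$ on every cell, we obtain
$$\|\hat\gamma_S-\gamma\|_\infty\le C\big\{h+K^{-\alpha}+\sqrt{K/(Nh)}\big\}.$$
Lemma S4 completes the proof. ∎

## S3 Proofs for Section 3

*Proof of Proposition 2.* Define
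$$b_k(U)=h^{-1}\,\mathbb E\big[W_hX\{\phi_k(t_1)-\phi_k(t_2)\}\mid U\big].$$
For a unit vector $v$, (S2) and (S3) give $|v^\top b_k|\le Ck\int|g_v|\le Ck$. Thus $|b_k|\le Ck$.

Given $U$, the two pairs of visits are independent and identically distributed. Therefore
$$T_h=\sum_kk^{-4}\,\mathbb E[b_kb_k^\top].$$
This matrix is positive semidefinite, with trace at most $C\sum k^{-2}$.

Write $\xi=\sum_k\xi^{(k)}\phi_k$, a uniformly convergent series. Its coefficients are functions of $U$, so $B_h=h\,\mathbb E\sum_k\xi^{(k)}b_k$. By the Cauchy–Schwarz inequality,
$$(v^\top B_h)^2\le h^2\Big(\mathbb E\sum_kk^4(\xi^{(k)})^2\Big)\Big(\mathbb E\sum_kk^{-4}(v^\top b_k)^2\Big)\le R^2h^2\,v^\top T_hv.\qquad∎$$

*Proof of Theorem 1.* Put $\Delta^2=K^{1/3}N^{-2/3}$, so that
$$\Delta^2\asymp K^{-2\alpha}\asymp N^{-4\alpha/(6\alpha+1)}.$$
Since $\alpha\ge2$, we have $K^5\le CN^{10/13}$. Each $h=h_j$ therefore satisfies
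$$N^{-1/3}\le h\le C(K^2/N)^{1/3}\le1/K,$$
and Lemma S3 applies. We use it with $P=P_j$ and $P=I$. The same range of $h$ gives
$$h\sqrt{K/N}\le C\Delta^2(K^5/N)^{1/6}\le C\Delta^2,\qquad\Big(\frac K{Nh}\Big)^2\le\Delta^2(K^5/N^2)^{1/3}\le\Delta^2. \tag{S4}$$

Fix $j$ and write $h=h_j$. We first bound the bias. Let $\Omega_h=A_h^{-1}T_hA_h^{-1}$. By Proposition 2 and Lemmas S2 and S3, this matrix is positive semidefinite and
$$\operatorname{tr}\Omega_h\le C,\qquad\|\tilde\Omega_h-\Omega_h\|\le Ch^{-1}\sqrt{K/N}.$$
If $j\ge1$, a unit vector $v$ in the range of $P_j$ is orthogonal to the $2^{j-1}$ leading eigenvectors of $\tilde\Omega_h$. Writing $\lambda_k$ for the $k$th largest eigenvalue, Weyl's inequality gives
$$v^\top\Omega_hv\le\lambda_{2^{j-1}+1}(\Omega_h)+2\|\tilde\Omega_h-\Omega_h\|\le C2^{-j}+Ch^{-1}\sqrt{K/N}.$$
For $j=0$, the final bound follows directly from the trace bound. Applying Proposition 2 to $A_h^{-1}v$ and using (S4), we get
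$$|P_jA_h^{-1}B_h|^2\le Ch^22^{-j}+C\Delta^2.$$

Next, Lemmas S2 and S3 give
$$|P_jA_h^{-1}(a_h+\zeta_h)|^2\le C\Delta^2+C2^j/(Nh).$$
Finally, the error from estimating $A_h$ satisfies
$$|(\hat A_h^{-1}-A_h^{-1})(B_h+a_h+\zeta_h)|^2\le C\frac K{Nh}\Big(h^2+K^{-2\alpha}+\frac K{Nh}\Big)\le C\Delta^2,$$
again by (S4).

The choice of $h_j$ gives $h_j^22^{-j}=2^j/(Nh_j)=2^{j/3}N^{-2/3}\le C\Delta^2$. By (S1) and the orthogonality of the projections,
$$\|\hat\gamma_S-\gamma\|_2^2=\|\bar\gamma\|_2^2+\sum_{j=0}^J|P_j(\hat\theta_{h_j}-\theta)|^2\le C(J+1)\Delta^2.$$
Since $J\le C\log n$, Lemma S4 finishes the proof. ∎

## S4 Proofs for Sections 4 and 5

It suffices to take $q=1$. Any further covariates can be independent uniform signs with zero coefficients.

Let $\mathcal X=\mathbb T\times\{-1,1\}$, with uniform probability measure $\nu$. The design of one individual is $x=((t_j,z_j))_{j\le m}\in\mathcal X^m$. A function of $x$ is *odd* if it changes sign when all the $z_j$ are negated, and *even* if it is unchanged. We write $u^{\otimes m}(x)=\prod_ju(t_j,z_j)$, and $\operatorname{Sym}F$ for the sum of $F$ over all $m!$ permutations of the visits.

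### S4.1 Hiding the Signs

For $0<\rho<1$, let $\mathcal C_\rho$ be the set of countable convex combinations of functions $u^{\otimes m}$ with $\|u-1\|_\infty\le\rho$.

We say that a family $(F_\omega)$ of functions on $\mathcal X^m$ has *cost at most $\lambda$* if there is one function $H$, not depending on $\omega$, such that
$$H+F_\omega/\lambda\in\mathcal C_\rho\quad\text{and}\quad H-F_\omega/\lambda\in\mathcal C_\rho\qquad\text{for every }\omega.$$
By convexity, $H\in\mathcal C_\rho$, and $\lambda$ may be replaced by any larger number. Multiplying a family by $b\ne0$ multiplies the bound by $|b|$. If countably many families have costs at most $\lambda_k$, with $\lambda=\sum\lambda_k<\infty$, then their sum has cost at most $\lambda$: take $H=\sum(\lambda_k/\lambda)H_k$.

**Lemma S5.** Let $\chi_1,\dots,\chi_K$ and $e_1,\dots,e_m$ map $\mathcal X$ to $[-1,1]$, and suppose that the $\chi_k$ have disjoint supports. Partition $\{1,\dots,K\}$ into blocks $I$ of common size $d$. Let $V_I\subseteq\mathcal X$ be sets such that each point lies in at most three of them. For $\omega\in\{-1,1\}^K$, put
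$$F_\omega=\sum_I\sum_{k\in I}\omega_k\,(\chi_ke_1)\otimes(\mathbf 1_{V_I}e_2)\otimes e_3\otimes\dots\otimes e_m.$$
If there is only one block, or if $m\le3$, then $(\operatorname{Sym}F_\omega)$ has cost at most $C\rho^{-m}\sqrt d$.

*Proof.* Let $\sigma_k$, $\sigma_I'$ and $\tau_3,\dots,\tau_m$ be independent uniform signs. In each block take the majority vote
$$\mu_I=\operatorname{sign}\Big(\sum_{k\in I}\omega_k\sigma_k+\sigma_I'/2\Big).$$
The $\mu_I$ are independent uniform signs. By symmetry and Khintchine's inequality,
$$\mathbb E[\mu_I\sigma_k]=a_d\,\omega_k\mathbf 1\{k\in I\},\qquad a_d=d^{-1}\mathbb E|\sigma_1+\dots+\sigma_d|\ge c/\sqrt d.$$

Set $w_1=e_1\sum_k\sigma_k\chi_k$ and $w_2=e_2\sum_I\mu_I\mathbf 1_{V_I}$, and define
$$u_\pm=1+\frac\rho{m+2}\Big(w_1\pm\tau_3\cdots\tau_m\,w_2+\sum_{j=3}^m\tau_je_j\Big).$$
Then $\|u_\pm-1\|_\infty\le\rho$, so $\mathbb Eu_\pm^{\otimes m}\in\mathcal C_\rho$. Expand this tensor power according to the summand chosen in each of the $m$ positions.

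Consider a term in which $w_2$ occurs an odd number of times. Its expectation vanishes unless each of the summands $\tau_3e_3,\dots,\tau_me_m$ also occurs an odd number of times. In that case these summands and $w_2$ occur once each, and the remaining position holds $1$ or $w_1$. The first choice contributes zero, because $\mathbb Ew_2=0$. The second choice contributes in total
$$\pm a_d\{\rho/(m+2)\}^m\operatorname{Sym}F_\omega.$$

Let $H$ be the sum of the expectations of the terms in which $w_2$ occurs an even number of times. It is the same for $u_+$ and $u_-$. It remains to show that $H$ does not depend on $\omega$.

With one block, this follows from $\mu_I^2=1$. If $m\le3$, the only moments in $H$ that involve the votes are
$$\mathbb E[\mu_I\mu_{I'}]=\mathbf 1\{I=I'\}\quad\text{and}\quad\mathbb E[\mu_I\mu_{I'}\sigma_k]=0.$$
The last identity follows by negating all the $\sigma_k$ and $\sigma_I'$. Neither moment depends on $\omega$. ∎

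With several blocks and $m\ge4$, the expansion also contains $\mathbb E[\mu_I\sigma_k\mu_{I'}\sigma_{k'}]=a_d^2\omega_k\omega_{k'}$, where $k\in I$, $k'\in I'$ and $I\ne I'$. This is a two-pair moment of the kind used in Section 3.

### S4.2 Constructing the Laws

From now on, set
$$\ell=\lceil2\log n\rceil,\qquad\varepsilon=1-M^{-1},\qquad\rho=\frac{\varepsilon}{8\ell},\qquad m'=2m-1,\qquad\lambda=\frac1{4m'\ell}.$$
Choose $c_0>0$ such that $\xi_\eta=c_0\sum_{l\le m'}\eta_l\phi_l$ lies in $\mathcal W(r,R)$ for every $\eta\in[-1,1]^{m'}$. Let $\Phi=\Phi(x)$ be the $m\times m'$ matrix with entries $c_0\phi_l(t_j)$. For a coefficient $\gamma_\omega$, let $v_\omega(x)=(z_j\gamma_\omega(t_j))_{j\le m}$. With random effect $\xi_\eta$, the response vector is $v_\omega+\Phi\eta+\epsilon$.

**Lemma S6.** Let $\gamma_\omega\in\mathcal F$ with $\|\gamma_\omega\|_\infty\le1$. Let $\vartheta_\omega:\mathcal X^m\to\mathbb R^{m'}$ be odd, and suppose that each coordinate family $(\vartheta_{\omega,l})_\omega$ has cost at most $\lambda$. For large $n$, there are laws in $\mathcal P$ with coefficients $\gamma_\omega$ and with the additional properties stated in Theorem 2. The laws $P_\omega$ of one individual's observations satisfy, for some common law $P_0$,
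$$\mathrm{KL}(P_\omega,P_0)\le C\int\big(|v_\omega|^4+|v_\omega-\Phi\vartheta_\omega|^2\big)\,d\nu^m+Cn^{-2}.$$

*Proof.* Let $H_l$ be the function in the definition of cost for coordinate $l$. Negating all the $z_j$ preserves $\mathcal C_\rho$ and negates $\vartheta_\omega$. By averaging, we may therefore take $H_l$ even.

For large $n$, members of $\mathcal C_\rho$ take values in $[0,2]$. Hence $|\vartheta_{\omega,l}|\le\lambda$, and $H=(4m')^{-1}\sum_lH_l$ takes values in $[0,1/2]$. By convexity, for every sign vector $\varsigma\in\{-1,1\}^{m'}$,
$$4H\in\mathcal C_\rho,\qquad4(H-\ell\,\varsigma^\top\vartheta_\omega)\in\mathcal C_\rho. \tag{S5}$$

Let $Q=\sum_{j=0}^\ell H^j$, which takes values in $[1,2]$, and let $Z=\int Q\,d\nu^m$. Let $\pi$ be the probability density on $[-1,1]^{m'}$ proportional to $\exp(-\ell\sum_l|\eta_l|)$. Define the joint density of $(x,\eta)$ by
$$p_\omega(x,\eta)=\frac{\pi(\eta)}Z\Big\{1+\big(H-\ell\operatorname{sign}(\eta)^\top\vartheta_\omega\big)\sum_{j=0}^{\ell-1}H^j\Big\}. \tag{S6}$$
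It is nonnegative by (S5). With $\tilde\vartheta_\omega=(1-H^\ell/Q)\vartheta_\omega$, it can be rewritten as
$$p_\omega(x,\eta)=\frac{Q(x)}Z\,\pi(\eta)\big\{1-\ell\operatorname{sign}(\eta)^\top\tilde\vartheta_\omega(x)\big\}. \tag{S7}$$

*The marginals.* Integrating (S7) over $\eta$ shows that $p_\omega$ is a probability density and that $x$ has density $Q/Z$ for every $\omega$. Since $Q$ is even and $\tilde\vartheta_\omega$ is odd, averaging (S7) over the covariates shows that $\eta$ has density $\pi$ and is independent of the times. Thus $\xi=\xi_\eta$ satisfies (A5) and has the additional properties in Theorem 2.

*The latent variable.* By (S5), the expression in braces in (S6) is a summable nonnegative combination of functions $u^{\otimes m}$. Each $u$ is a product of at most $\ell$ functions with values in $[1-\rho,1+\rho]$.

Replace $u$ by the density $u/\int u\,d\nu$, and multiply its weight by $(\int u\,d\nu)^m$. Let $U$ consist of $\eta$ and the selected density. Given $U$, the visits are i.i.d., which is (A1).

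Because $\{(1+\rho)/(1-\rho)\}^\ell\le e^{\varepsilon/2}\le1+\varepsilon$, the selected density takes values in $[1-\varepsilon,1+\varepsilon]$. This gives (A2). It also gives $|\mathbb E(z_j\mid t_j,U)|\le\varepsilon$, and hence (A3).

*The divergence.* Let $P_0$ be the law under which $\gamma=0$, $x$ has density $Q/Z$, and $\eta$ has density $\pi$ independently of $x$. Fix $x$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^m$. Under $P_0$, the conditional density of the responses is
$$p_0(y)=\int\varphi(y-\Phi\eta)\pi(\eta)\,d\eta.$$

Inside the cube, $\partial_l\pi=-\ell\operatorname{sign}(\eta_l)\pi$. Each marginal density of $\pi$ is at most $\ell e^{-\ell}\le C/n$ at $\pm1$. Using (S7) and integrating by parts, with the subscript $\omega$ dropped on the right, we find
$$p_\omega(y\mid x)=p_0(y-v)+(\Phi\tilde\vartheta)^\top\nabla p_0(y-v)+O\big(n^{-1}e^{C|y|}\varphi(y)\big).$$
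The last term collects the boundary contributions. Bounded translates of $\varphi$, and of its first two derivatives, are at most $Ce^{C|y|}\varphi(y)$ in absolute value. Taylor's theorem therefore gives
$$p_0(y)=p_0(y-v)+v^\top\nabla p_0(y-v)+O\big(|v|^2e^{C|y|}\varphi(y)\big).$$
Also $|\tilde\vartheta-\vartheta|\le C2^{-\ell}\le C/n$. Subtracting the two expansions,
$$|p_\omega(y\mid x)-p_0(y)|\le C\big(|v|^2+|v-\Phi\vartheta|+n^{-1}\big)e^{C|y|}\varphi(y).$$

Since $p_0(y)\ge ce^{-C|y|}\varphi(y)$, the conditional $\chi^2$ divergence is at most $C(|v|^4+|v-\Phi\vartheta|^2+n^{-2})$. It bounds the conditional Kullback–Leibler divergence. Integrating against the common design density $Q/Z\le2$ proves the lemma. ∎

### S4.3 Interpolation

Fix an even $C^\infty$ function $\chi$ that is nonincreasing on $[0,\infty)$, equals one on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$. Differences on the circle are represented in $[-1/2,1/2)$. For $K$ a power of two and $\delta>0$, we use the two families
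$$\gamma_\omega(t)=\delta\sum_{k=1}^K\omega_k\,\chi(Kt-k+1/2),\qquad\omega\in\{-1,1\}^K, \tag{S8}$$
$$\gamma_\omega(t)=\omega\,\delta\,\chi(K(t-t_0)),\qquad\omega\in\{-1,1\}. \tag{S9}$$

**Lemma S7.** Let $L\ge1$ be an integer. For either family there are odd functions $\vartheta_\omega:\mathcal X^m\to\mathbb R^{m'}$ such that
$$\int|v_\omega-\Phi\vartheta_\omega|^2d\nu^m\le CL^{m-2}2^{-L}\|\gamma_\omega\|_2^2,\qquad\sup|\vartheta_\omega|\le C\delta L^{m-2}2^L. \tag{S10}$$
Each coordinate family has cost at most:

(a) $C\rho^{-m}\delta L^{m-2}2^L\sqrt K$ for (S8);

(b) $C\rho^{-m}\delta(L^{m-2}2^L+K^2)$ for (S8), if $m\le3$;

(c) $C\rho^{-m}\delta L^{m-2}2^L$ for (S9).

*Proof.* On $\mathbb T$, define
$$\Delta_0(u)=1-\chi(u),\qquad\Delta_a(u)=\chi(2^{a-1}u)-\chi(2^au)\quad(a\ge1).$$
These functions are nonnegative and sum to one for $u\ne0$. The function $\Delta_a$ is supported on $2^{-a-3}\le|u|\le2^{-a-1}$.

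Let $\mathsf e(u)=e^{2\pi\mathrm iu}$ and $\kappa_a=\Delta_a/(1-\mathsf e)$. Then $|\kappa_a|\le C2^a$ and $|\kappa_a'|\le C4^a$. By the Cauchy–Schwarz inequality with weights $1+4^{-a}k^2$, the Fourier coefficients satisfy
$$\sum_{k\in\mathbb Z}|\hat\kappa_a(k)|\le C2^{a/2}\big(\|\kappa_a\|_2^2+4^{-a}\|\kappa_a'\|_2^2\big)^{1/2}\le C2^a. \tag{S11}$$

For a vector $\mathbf a$ of $m-1$ nonnegative integers, let $|\mathbf a|_1$ be their sum. Define $\vartheta_\omega(x)$ by the following identity in $t$:
$$c_0\sum_{l\le m'}\vartheta_{\omega,l}(x)\phi_l(t)=\sum_{j=1}^mz_j\gamma_\omega(t_j)\operatorname{Re}\sum_{|\mathbf a|_1\le L}\ \prod_{k\ne j}\{1-\mathsf e(t-t_k)\}\,\kappa_{a_k}(t_j-t_k).$$
The right side is a real trigonometric polynomial of degree at most $m-1$, so $\vartheta_\omega$ is well defined. It is odd.

At $t=t_j$, only the $j$th summand survives. Hence, almost everywhere,
$$(v_\omega-\Phi\vartheta_\omega)_j=z_j\gamma_\omega(t_j)\sum_{|\mathbf a|_1>L}\ \prod_{k\ne j}\Delta_{a_k}(t_j-t_k).$$
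The last sum lies in $[0,1]$. Its integral over the other times is at most $\sum_{|\mathbf a|_1>L}2^{-|\mathbf a|_1}\le CL^{m-2}2^{-L}$. This proves the first part of (S10). The second part follows from
$$\sum_{|\mathbf a|_1\le L}2^{|\mathbf a|_1}\le CL^{m-2}2^L. \tag{S12}$$

To bound the costs, write
$$\vartheta_{\omega,l}=\frac1{(m-1)!}\sum_{|\mathbf a|_1\le L}\operatorname{Sym}\big[z_1\gamma_\omega(t_1)\Psi_{l,\mathbf a}\big],$$
where
$$\Psi_{l,\mathbf a}=c_0^{-1}\operatorname{Re}\Big[\Big(\int\phi_l(t)\prod_{k=2}^m\{1-\mathsf e(t-t_k)\}\,dt\Big)\prod_{k=2}^m\kappa_{a_k}(t_1-t_k)\Big].$$
The integral is a fixed symmetric trigonometric polynomial in $t_2,\dots,t_m$. Expand each $\kappa_{a_k}$ in its Fourier series, and split the exponentials into sines and cosines. By (S11), $\Psi_{l,\mathbf a}$ is then a linear combination of products $e_1\otimes\dots\otimes e_m$ of real functions bounded by one. The absolute coefficients sum to at most $C2^{|\mathbf a|_1}$. We absorb $z_1$ into $e_1$.

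For (a), apply Lemma S5 to each product, taking the $\chi_k$ to be the bumps in (S8), with one block and $V_I=\mathcal X$. Then sum the costs using (S12). For (c), do the same with a single bump, so that $d=1$.

For (b), treat each $\mathbf a$ separately. Because of the symmetrization, we may assume that $a_2$ is its largest entry. Group the cells into consecutive blocks of size
$$d=\max(1,K2^{-a_2}).$$
Each block occupies an arc of length at least $2^{-a_2}$. Let $V_I$ consist of the points whose time lies in the arc of $I$ or in an adjacent arc.

If $t_1$ lies in the arc of $I$ and $\kappa_{a_2}(t_1-t_2)\ne0$, then the second visit lies in $V_I$. We may therefore multiply the contribution of block $I$ by $\mathbf 1_{V_I}$ in the second variable before expanding $\Psi_{l,\mathbf a}$. Since $m\le3$, Lemma S5 gives cost at most $C\rho^{-m}\delta2^{|\mathbf a|_1}\sqrt d$ for this $\mathbf a$.

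The terms with $d=1$ are summed by (S12). For the others, $2^{a_2}<K$, and the sum of $2^{|\mathbf a|_1}\sqrt d$ is at most
$$C\sum_{a_2<\log_2K}2^{2a_2}\sqrt{K2^{-a_2}}\le CK^2.$$
This proves (b). ∎

### S4.4 Completing the Proofs

We use one of two parameter choices, with $K$ a power of two:
$$\text{(I)}\quad K\asymp n^{1/(3\alpha+1)},\ G=1;\qquad\qquad\text{(II)}\quad K\asymp n^{2/(6\alpha+1)},\ G=\sqrt K.$$
In both cases $nGK^{-3\alpha}\asymp K$. Set
$$\delta=K^{-\alpha}\ell^{-2m},\qquad L=\lfloor\log_2(K^\alpha/G)\rfloor.$$
Then $L\asymp\ell$ and $\rho^{-1}\asymp\ell$.

The functions (S8) and (S9) satisfy $\|\gamma_\omega^{(j)}\|_\infty\le C\delta K^j$ for $0\le j\le\lceil\alpha\rceil$. By interpolation, their Hölder and Sobolev norms of order $\alpha$ are at most $C\delta K^\alpha=o(1)$. They therefore lie in $\mathcal F$ for large $n$.

Use Lemma S7(a) with choice (II), and Lemma S7(b) or (c) with choice (I). Since $K^2\le K^\alpha$, the cost in each case is at most
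$$C\ell^m\cdot\ell^{-2m}\cdot\ell^{m-2}=C\ell^{-2},$$
which is below $\lambda$ for large $n$. Thus Lemma S6 applies.

We have $\int|v_\omega|^4d\nu^m\le C\delta^2\|\gamma_\omega\|_2^2$ and $\delta^2\le GK^{-\alpha}$. Together with (S10), this gives
$$n\,\mathrm{KL}(P_\omega,P_0)\le Cn\,\ell^{m-2}GK^{-\alpha}\|\gamma_\omega\|_2^2+\frac Cn\le CK\ell^{-3m-2}\,\frac{\|\gamma_\omega\|_2^2}{\delta^2}+\frac Cn. \tag{S13}$$

*Proof of Theorem 2.* Use the family (S8), with choice (I) for part 1 and choice (II) for part 2. Since $\|\gamma_\omega\|_2\le\delta$, the bound (S13) is $o(K)$.

The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) provides at least $2^{K/8}$ sign vectors with pairwise Hamming distances at least $K/8$. The corresponding coefficients are $c\delta$-separated in $L^2$.

Under the uniform prior on these vectors, the mutual information between $\omega$ and the sample is at most $\max_\omega n\,\mathrm{KL}(P_\omega,P_0)=o(K)$. By Fano's inequality, every estimator of $\omega$ has average error probability at least
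$$1-\frac{o(K)+\log2}{(K/8)\log2}\longrightarrow1.$$
Hence $\mathcal R_n\ge c\delta^2=cK^{-2\alpha}\ell^{-4m}$. Substituting the two choices of $K$ gives the two bounds. The properties of the subfamily come from Lemma S6. ∎

*Proof of Proposition 3.* Use (S8) with choice (I). Draw $x$ from $\nu^m$ and put $\eta=-\vartheta_\omega(x)$. By (S10), $\eta\in[-1,1]^{m'}$ for large $n$. It has mean zero because $\vartheta_\omega$ is odd. Thus $\xi_\eta$ satisfies (A5).

Let $P_0$ have the same design and responses $y=\epsilon$. Then
$$\mathrm{KL}(P_\omega,P_0)=\tfrac12\int|v_\omega-\Phi\vartheta_\omega|^2d\nu^m.$$
So (S13) holds for every fixed $m$, without any bound on the cost. The preceding Fano argument applies unchanged. ∎

*Proof of Theorem 3.* Use (S9) with choice (I). Now $\|\gamma_\omega\|_2^2\le\delta^2/K$, so (S13) is $o(1)$. By Pinsker's inequality and the triangle inequality, the total variation distance between $P_{+1}^{\otimes n}$ and $P_{-1}^{\otimes n}$ tends to zero.

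The two values of the coefficient at $t_0$ are $\delta$ and $-\delta$. Under one of the two laws, any estimator is therefore in error by at least $\delta$ with probability at least $1/2-o(1)$. This proves part 1.

An interval with coverage at least $3/4$ under both laws contains both $\delta$ and $-\delta$ with probability at least $1/2-o(1)$ under $P_{+1}^{\otimes n}$. Its expected length is then at least $(1-o(1))\delta$. This proves part 2. ∎
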